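# Answer Set Solvers that Test Last and Keep Their Loop Formulas: Lower Bounds and Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transition systems of Lierler (2010), the solvers SMODELS$_{cc}$ and SUP differ in one priority: SUP tests for unfounded sets only after it has found a supported model. We study what this costs when each test yields one loop clause and that clause is kept, as SUP does by default. We construct programs of size $O(n)$, with a trivial completion, that SMODELS refutes in $O(n)$ steps, while such a solver needs $2^{\Omega(n)}$ steps for every choice of decisions and restarts. Forgetting loop clauses reduces this to $O(n^2)$. On a second family, which has a single supported model, one forgetting step gives an exponential speed-up over all runs that take one clause per test and never forget. We then show that the first bound can also be avoided by weakening clauses on purpose. If the completion is unit refutation complete and its models form an affine space, a solver that keeps one weakened clause per test polynomially simulates SMODELS$_{cc}$. On the first family, the weakened clauses are the ordinary clauses of unfounded sets that are not loops.

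## 1 Introduction

Lierler (2010) represents an answer set solver by a graph of states together with priorities on its transition rules. SMODELS and SMODELS$_{cc}$ apply the rule *Unfounded* before every decision. SUP postpones it until all atoms are assigned, and the generate and test procedure of CMODELS behaves similarly. Lierler suggests that postponing is often reasonable, since the rule is redundant for tight programs. Section 14 of her paper adds that SUP stores the resulting clauses permanently, unless the option `-temp` is given.

We ask how far postponing can be justified beyond tight programs. There is one obvious obstacle: if the completion is unsatisfiable and hard for resolution, a solver that tests last never gets to use a loop formula. So suppose that the completion is easy. A solver with restarts can then go to any supported model and ask for a loop clause that is false there. One might expect it to collect the clauses of a short refutation and finish by clause learning.

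This expectation fails. The clauses already collected may rule out every model at which a needed clause could be obtained, and they may do so for a reason that has no short proof. Our results are as follows.

- Keeping one loop clause per test can be exponentially slower than SMODELS, which does not learn at all. This happens although the completion only fixes some atoms and pairs up the others, and there are only linearly many loops (Proposition 1). Keeping all violated loop clauses at each test fails too (Proposition 2).
- On programs with a harder completion, deleting a single clause beats exponentially every run that takes one clause per test and deletes nothing, whichever conflict analysis it uses (Proposition 3).
- For unit refutation complete completions, a solver that keeps a well-chosen *set* of violated clauses per test polynomially simulates SMODELS$_{cc}$. If the supported models also form an affine space, *one weakened clause* per test suffices (Proposition 4). The proof of the second claim is the main technical part of the paper.

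Thus deleting a clause, or preferring a larger unfounded set to a minimal one, can shorten the best possible computation exponentially. Ordinary clause learning with restarts gains at most a polynomial from deleting or weakening clauses, because it already simulates resolution (Pipatsrisawat and Darwiche 2011).

Section 2 fixes the model. Sections 3 and 4 prove the lower bounds. Section 5 states the simulations, and Section 6 proves them. Section 7 discusses earlier work.

## 2 Review: Abstract Solvers and Resolution

### 2.1 Programs and Clauses

A program $\Pi$ is a finite set of rules $a\leftarrow B$, where $a$ is an atom or $\bot$ and $B$ is a set of literals. We identify *not* $b$ with $\neg b$ and write $B^+$ for the positive part of $B$. Throughout, $N$ is the number of atoms.

The clausified completion $\mathit{Comp}(\Pi)$ contains the rules, read as clauses. For each atom $a$ it also contains all clauses $\neg a\vee\bigvee f(B)$, where $f$ picks one literal from each body of a rule with head $a$. Its models are the *supported models*. We delete repeated literals from clauses. Lierler keeps them, but this changes no transition for the programs that we construct.

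For a set $U$ of atoms and $a\in U$, an *unfounded-set clause* has the form

$$\neg a\ \vee\ \bigvee\{f(B): B \text{ is the body of a rule with head in } U,\ B^+\cap U=\emptyset\},\tag{1}$$

where $f(B)\in B$. This is the reason (24) of Lierler (2010). We call it a *loop clause* if $U$ is a loop, that is, if $U$ induces a strongly connected subgraph, with at least one edge, of the positive dependency graph.

For a clause $C$, let $[C]$ be the set of supported models that falsify $C$. The completion is *unit refutation complete* (del Val 1994) if, whenever $[C]=\emptyset$, unit propagation refutes $\mathit{Comp}(\Pi)$ together with the complements of the literals of $C$. A subclause of such a $C$ can then be derived in at most $N$ resolution steps.

For an unsatisfiable CNF formula $K$, let $S(K)$ be the least number of steps in a resolution refutation. Substituting constants or literals for atoms does not increase this number. Every clause of a 3-CNF formula is assumed to have three distinct variables. There are unsatisfiable 3-CNF formulas $K_n$ with $O(n)$ clauses and $S(K_n)=2^{\Omega(n)}$ (Chvátal and Szemerédi 1988).

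### 2.2 Runs

We use Lierler's extended graph $\mathrm{SML}^{\uparrow}_\Pi$ with *Restart* and *Forget*. A state is *FailState* or a pair $M\|\Gamma$. Here $\Gamma$ holds the learned clauses, and the record $M$ is a list of literals, each marked as a decision or annotated by a reason. By her Proposition 3, the four propagation rules amount to unit propagation on $\mathit{Comp}(\Pi)\cup\Gamma$, with the unit clause as the reason. We call them *Propagate*. The rule *Unfounded* appends $\neg a$ when all other literals of a clause (1) are false. The priorities are

- SMODELS$_{cc}$: *Backjump*, *Fail* $\gg$ *Propagate* $\gg$ *Unfounded* $\gg$ *Decide*;
- SUP: *Backjump*, *Fail* $\gg$ *Propagate* $\gg$ *Decide* $\gg$ *Unfounded*.

SMODELS has the first order, with chronological backtracking and no learning.

The graph itself permits any entailed clause to be used, and a program without answer sets entails every clause. So we must say where clauses come from. A *run* is a path from $\emptyset\|\emptyset$ that obeys the priorities of SUP and the following conditions.

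1. The reason for an *Unfounded* edge is a clause (1) or a superset of one. In the second case we call it *padded*.
2. A backjump clause is obtained from the reason of the last literal by resolving with reasons in the record, at most once on each atom. It is learned immediately after the backjump. This covers the *Decision* and *FirstUIP* schemes.
3. *Restart* and *Forget* may be applied in any consistent state in which no clause is waiting to be learned.

An *Unfounded* edge of a run is a *test*. By the priorities, a test takes place at a complete assignment $X$ that satisfies $\mathit{Comp}(\Pi)\cup\Gamma$. It makes the record inconsistent, and the ensuing backjump clause is false in $X$. We say that the test *supplies* its reason.

A run is *retaining* if it also learns every supplied clause. In a retaining run with *batch size* $b$, a test may supply up to $b$ clauses: its reason and further clauses (1) that are false in $X$. The batch size is 1 unless we say otherwise. No other clauses are learned.

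A *loop run* is a run in which all supplied clauses are unpadded loop clauses. We model the default configuration of SUP by retaining loop runs that never forget a supplied clause. A run *refutes* $\Pi$ if it ends in *FailState*, and its *length* is its number of edges. All runs that we construct use *FirstUIP*.

### 2.3 Runs and Resolution

**Lemma 1.** If a run of length $L$ refutes $\Pi$ and $\Delta$ is the set of supplied clauses, then $S(\mathit{Comp}(\Pi)\cup\Delta)\le NL$. The same holds for a path of SMODELS$_{cc}$ that satisfies conditions 1–3, with $\Delta$ the set of reasons of its *Unfounded* edges.

*Proof.* Every reason belongs to $\mathit{Comp}(\Pi)\cup\Delta$ or is an earlier backjump clause. Each backjump clause costs at most $N$ resolution steps. At *Fail* the record has no decisions, so at most $N$ further steps give the empty clause. ∎

**Lemma 2.** Let a retaining run end in a consistent state $M\|\Gamma$. Let $R$ be a superset of a clause (1), and let $X\in[R]$ satisfy $\Gamma$. The run can be extended by $O(N)$ edges that contain one test, at $X$ and with reason $R$. The extension either refutes $\Pi$ or adds to $\Gamma$ the clause $R$ and one consequence of $\mathit{Comp}(\Pi)\cup\Gamma\cup\{R\}$.

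*Proof.* Restart and decide only literals of $X$. Propagation also adds only literals of $X$, so the record becomes $X$. The clause (1) inside $R$ is false in $X$, so *Unfounded* applies. Then fail, or backjump and learn. ∎

We use the following theorem of Pipatsrisawat and Darwiche (2011); see also Atserias et al. (2011). Let $H$ be an unsatisfiable set of clauses over $N$ atoms. Clause learning with any asserting scheme, such as *FirstUIP*, refutes $H$ in a number of steps polynomial in $N$ and $S(H)$, given suitable decisions and restarts and without deleting clauses. No test can occur while $\mathit{Comp}(\Pi)\cup\Gamma$ is unsatisfiable, so we obtain:

**Lemma 3.** If a run ends in $M\|\Gamma$ and $H=\mathit{Comp}(\Pi)\cup\Gamma$ is unsatisfiable, then the run extends to a refutation, without tests or *Forget*, by a number of edges polynomial in $N$ and $S(H)$.

## 3 Keeping Loop Clauses

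### 3.1 Program $\Pi(G)$

Let $G$ be a CNF formula whose clauses are nonempty and not tautologies. For each variable $x$ and each clause $C$ of $G$, the program $\Pi(G)$ has the rules

$$x\leftarrow \mathit{not}\ x',\qquad x'\leftarrow \mathit{not}\ x,$$
$$d_C\leftarrow d_C,\qquad d_C\leftarrow l\quad(l\in C),\qquad \bot\leftarrow \mathit{not}\ d_C .$$

Apart from tautologies and subsumed clauses, its completion consists of the units $d_C$ and the clauses $x\vee x'$ and $\neg x\vee\neg x'$. So the completion is unit refutation complete, and every assignment to the variables of $G$ extends to exactly one supported model.

The only loops are the sets $\{d_C\}$. The loop formula of $\{d_C\}$ is the single clause $\neg d_C\vee C$, which we call the *loop clause of* $C$. On these programs it therefore makes no difference whether a solver adds a whole loop formula, as CMODELS does, or one of its clauses.

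For instance, let $G$ consist of the unit clauses $x$, $\neg x$, $y$, $\neg y$. A retaining loop run that does not forget obtains at most three of the four loop clauses, because any three of them exclude all supported models. Here the fourth clause is not needed. Below we make it indispensable.

**Lemma 4.** Suppose that $G$ has a decision tree with $T$ nodes in which every leaf falsifies a clause of $G$. Then SMODELS can refute $\Pi(G)$ in $O(T+g)$ steps, where $g$ is the number of clauses of $G$.

*Proof.* In a consistent record closed under propagation, all $d_C$ are true, and $x,x'$ are assigned together. An atom $x$ or $x'$ lies in an unfounded set only if it is already false. Hence *Unfounded* applies exactly when a clause of $G$ is false, and it then produces a conflict. After propagating the atoms $d_C$, SMODELS can therefore traverse the tree with $O(1)$ edges per node, backtracking at the first false clause. ∎

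### 3.2 One Clause per Test

Let $K$ be a 3-CNF formula with $m$ clauses and let $t\ge2$. Take copies $K^1,\dots,K^t$ on disjoint sets of variables, and let $J$ be the set of all their clauses. The formula $G(K,t)$ has a new variable $z_C$ for each $C\in J$ and consists of

$$C\quad(C\in J),\qquad\quad \bar l\vee z_C\quad(l\in C\in J),\qquad\quad \bigvee_{C\in J}\neg z_C .\tag{2}$$

It asserts both that all clauses of $J$ hold and that one of them fails.

**Proposition 1.** Let $K$ be unsatisfiable and let $\Pi=\Pi(G(K,t))$, a program of size $O(tm)$.

(a) SMODELS can refute $\Pi$ in $O(tm)$ steps.

(b) Some retaining loop run with batch size 1 and with forgetting refutes $\Pi$ and has length $O(t^2m^2)$.

(c) Consider a retaining loop run with batch size $b$ that forgets supplied clauses at most $c$ times, where $b+c<t$. If it refutes $\Pi$, its length is at least $S(K)/N$.

For instance, take $K=K_n$ and $t=2$. The program has size $O(n)$, and the default configuration of SUP needs $2^{\Omega(n)}$ steps, however it decides, restarts, or forgets backjump clauses.

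*Proof.* (a) Go through the clauses $C\in J$ and query $z_C$. If $z_C$ is false, query the three variables of $C$. Every outcome falsifies $C$ or some $\bar l\vee z_C$. If $z_C$ is true, move to the next clause. When all $z_C$ are true, the last clause of (2) is false. This tree has $O(tm)$ nodes, and Lemma 4 applies.

(b) Treat the clauses $C\in J$ one at a time. Before $C$ is treated, $\Gamma$ contains only one clause for each earlier $D$. That clause consists of $z_D$ and negated $d$-atoms, so it propagates $z_D$ before any decision.

Use Lemma 2 four times, at models in which $z_C$ is the only false $z$-variable. For each $l\in C$, take a model in which $l$ is the only true literal of $C$, and obtain the loop clause of $\bar l\vee z_C$. Then take a model that falsifies $C$, and obtain the loop clause of $C$. Each of these models satisfies the clauses obtained before it. Forget the accompanying backjump clauses.

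Now restart, propagate, and decide $\neg z_C$. Propagate the complements of the three literals of $C$, and reach a conflict with the loop clause of $C$. The *FirstUIP* clause consists of $z_C$ and negated $d$-atoms. Learn it and forget the four loop clauses. Treating $C$ has taken $O(N)$ edges.

Finally, obtain the loop clause of the last clause of (2), at a model in which all $z_C$ are true. Propagation then gives a conflict without decisions.

(c) Let $\Delta$ be the set of all supplied clauses. The completion is satisfiable, so by Lemma 1 the run contains a test. Let $X$ be the model at the last test.

A member of $\Delta$ that is false in $X$ is not in $\Gamma$ at that moment. So it has been forgotten, or it is supplied by the last test. Hence $X$ falsifies at most $b+c<t$ members of $\Delta$. Choose a copy $K^i$ such that $X$ satisfies all members of $\Delta$ that are loop clauses of clauses of $K^i$. Since $K$ is unsatisfiable, $X$ falsifies some $C^*\in K^i$.

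Define a substitution $\sigma$ as follows:

- the variables of $K^i$ receive their values in $X$, and those of the other copies are unchanged;
- $z_{C^*}$ is false, and all other $z$-variables and all $d$-atoms are true;
- each primed atom $x'$ becomes the negation of $\sigma(x)$.

Every clause of the completion becomes true or a tautology. The loop clauses of the second and third groups in (2) become true, because $C^*$ is false and $z_{C^*}$ is the only false $z$-variable. The members of $\Delta$ that come from $K^i$ become true by the choice of $i$. What remains of $\Delta$ are clauses of the other copies of $K$.

By Lemma 1, a run of length $L$ thus gives a refutation of these copies with at most $NL$ steps. The copies share no variables, so the derivation of the empty clause uses only one of them. Hence $NL\ge S(K)$. ∎

The obstacle does not depend on resolution being the underlying proof system.

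**Corollary 1.** Let $P$ be any propositional proof system with polynomial-time checkable proofs. Suppose that for every unsatisfiable 3-CNF formula $K$, some sequence of tests on $\Pi=\Pi(G(K,2))$ yields a set $\Delta$ such that $\mathit{Comp}(\Pi)\cup\Delta$ has a $P$-refutation of size polynomial in the size of $K$. Here each test adds one loop clause that is false in a supported model of all clauses added earlier. Then NP = coNP.

*Proof.* The substitution $\sigma$ of part (c) exists for every such sequence. The set $\Delta$, the $P$-refutation and $\sigma$ together certify that $K$ is unsatisfiable. To verify them, check the refutation, and check that $\sigma$ maps each clause to a true clause, a tautology, or a clause of a copy of $K$. ∎

### 3.3 All Violated Clauses per Test

Proposition 1(c) bounds the batch size. The opposite policy fails on other programs.

**Proposition 2.** Let $K$ be an unsatisfiable 3-CNF formula with $m$ clauses. There is a formula $G$ of size $O(m\log m)$ such that SMODELS can refute $\Pi(G)$ in $O(m)$ steps, and the following holds. If a retaining loop run refutes $\Pi(G)$, never forgets a supplied clause, and at each test supplies all loop clauses false in the model, then its length is at least $S(K)/N$.

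*Proof.* Choose $k$ with $m<2^k\le2m$. Let $G=K\cup Q$, where $Q$ consists of all $2^k$ clauses of length $k$ over $k$ new variables. Lemma 4, applied to the complete tree on these variables, gives the upper bound.

Each test supplies the loop clause of at least one new clause of $K$, so there are at most $m$ tests. Each test also supplies the loop clause of exactly one clause of $Q$. So some clause of $Q$ is never used. The assignment that falsifies it satisfies the rest of $Q$. Substitute this assignment, make the $d$-atoms true, and replace primed atoms by negations. The refutation from Lemma 1 becomes a refutation of $K$. ∎

## 4 Forgetting One Clause

The preceding bounds concern retaining loop runs. With a harder completion we can cover all runs that do not forget, including those that pad their reasons or learn only backjump clauses.

Let $K$ be an unsatisfiable 3-CNF formula with $m$ clauses. The program $\Pi'(K)$ has the two rules $x\leftarrow\mathit{not}\ x'$ and $x'\leftarrow\mathit{not}\ x$ for each variable $x$ of $K$, and the same two rules for a new variable $q$. It also has the rules

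$$d\leftarrow d,\qquad d\leftarrow q,\qquad e\leftarrow e,$$

and constraints that express the clauses

$$d\vee e,\qquad \neg q\vee e,\qquad d\vee C,\quad e\vee C\quad(C\in K),$$
$$\neg d\vee\neg e\vee\neg x\quad(x=q\text{ or }x\text{ a variable of }K).$$

**Proposition 3.** The program $\Pi'(K)$ has size $O(m)$ and exactly one supported model.

(a) SMODELS can refute it in six steps.

(b) A retaining loop run of length $O(m)$ that forgets one clause refutes it.

(c) Every refuting run with batch size 1 and without *Forget*, retaining or not, has length at least $S(K)/N$.

*Proof.* Since $K$ is unsatisfiable, $d$ and $e$ are true in every supported model. Then $q$ and all variables of $K$ are false. These values determine a supported model $X$.

(a) Apply *Unfounded* to $\{e\}$, propagate $d$, $\neg q$ and $q'$, apply *Unfounded* to $\{d\}$, and fail.

(b) Decide $\neg q$, $d$ and $e$ in this order, propagating after each decision. This reaches $X$. Test with the loop clause $R=\neg d\vee q$. Its literals lie on different decision levels, so the backjump clause is $R$ itself. Learn it and restart.

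Decide $\neg e$ and propagate $d$ and $\neg q$. This conflicts with $R$, and the *FirstUIP* clause is the unit $e$. Learn $e$ and forget $R$. Now $X$ satisfies $\Gamma=\{e\}$, so Lemma 2 provides the loop clause $\neg e$, and the run fails.

(c) The first test takes place at $X$. Unless the run fails at once, it learns a backjump clause that is false in $X$. That clause stays, so there is no second test. Let $R$ be the only supplied clause.

The clause (1) inside $R$ is false in $X$. Its atom $a$ is true in $X$, so it is $d$, $e$ or a primed atom. It cannot be a primed atom $x'$, because the clause would then contain $\neg x$, which is true in $X$. Hence $R$ contains $\neg d$ or $\neg e$.

In the first case make $d$ false and $e$ true. In the second make $e$ false and $d$ true. In both cases make $q$ false and replace primed atoms by negations. This satisfies $R$ and turns every clause of the completion into a true clause, a tautology or a clause of $K$. Lemma 1 gives the bound. ∎

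## 5 Choosing and Weakening Clauses

We now show which restrictions in Proposition 1(c) are responsible for the lower bound. Assignments are identified with vectors over the two-element field.

**Proposition 4.** Let $\mathit{Comp}(\Pi)$ be unit refutation complete. Let $\Delta$ be a set of unfounded-set clauses such that $\mathit{Comp}(\Pi)\cup\Delta$ has a resolution refutation with $S$ steps. In each of the following cases, $\Pi$ is refuted by a retaining run without *Forget* whose length is polynomial in $N$ and $S$.

(a) The batch size is unrestricted, and tests supply only members of $\Delta$.

(b) The supported models form an affine subspace, the batch size is 1, and tests supply supersets of members of $\Delta$.

(c) $\Pi=\Pi(G)$, $\Delta$ consists of loop clauses, the batch size is 1, and tests supply unpadded unfounded-set clauses.

By Lemma 1, a refutation by SMODELS$_{cc}$ of length $L$, with unpadded reasons and under conditions 2 and 3, provides such a set $\Delta$ with $S\le NL$. So (a) and (b) are polynomial simulations of that solver. Part (c) says that on the programs $\Pi(G)$, a solver that keeps one clause (1) per test simulates resolution on $G$, provided that it may use unfounded sets that are not loops.

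For instance, let $y$ be a variable that does not occur in $C$. In a model that falsifies $C$ and $y$, both $\{d_C\}$ and $\{d_C,y\}$ are unfounded. Their clauses are

$$\neg d_C\vee C\qquad\text{and}\qquad \neg d_C\vee C\vee\neg y'.$$

The second is subsumed by the first and looks useless. But it spares the models in which $y$ is true, and later tests can take place at those models. The formula $G(K_n,2)$ has a resolution refutation of linear size, by the decision tree in Proposition 1(a). So for retaining runs with batch size 1 and no forgetting, allowing such sets lowers the length from $2^{\Omega(n)}$ to a polynomial.

Unit refutation completeness cannot be dropped from (b). The single supported model of $\Pi'(K)$ is an affine subspace, and Proposition 3(c) covers padded reasons.

## 6 Proof of Proposition 4

### 6.1 An Irredundant Sequence of Weakenings

We need to cut the clauses into pieces that can be listed so that no piece is implied by the completion and the earlier pieces. The pieces must also give back the original clauses by short derivations.

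**Lemma 5.** Suppose that the supported models form an affine subspace of $\{0,1\}^N$. Let $C_1,\dots,C_s$ be clauses with $[C_j]\ne\emptyset$. There are clauses $E_1,\dots,E_r$ and decision trees $T_1,\dots,T_s$, of total size polynomial in $N$ and $s$, with the following properties.

(i) Each $E_i$ is a superset of some $C_j$, and $[E_i]\not\subseteq[E_1]\cup\dots\cup[E_{i-1}]$.

(ii) Take a leaf of $T_j$, and let $L$ be $C_j$ together with the complements of the literals on the path to that leaf. Then $\emptyset\ne[L]\subseteq[E_i]$ for some $i$.

*Proof.* Put $w=\lceil5\log_2(2Ns^4)\rceil$, so that $2^w$ is polynomial in $N$ and $s$. Choose uniformly and independently a bit $h(u)$ for every binary string $u$ of length less than $N$, and a colour $\chi(X)\in\{1,\dots,s\}$ for every assignment $X$.

**An order on assignments.** Say that $X$ *deviates* at position $p$ if $X_p\ne h(X_1\dots X_{p-1})$. At the first position where two assignments differ, exactly one of them deviates. Write $X\prec Y$ if that one is $Y$. This is the lexicographic order of the patterns of deviations, so it is a total order.

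**Pieces.** Fix $j$. The set $[C_j]$ is an affine subspace, say of dimension $D$. Call $p$ a *pivot* if two members of $[C_j]$ first differ at $p$. By Gaussian elimination there are exactly $D$ pivots $p_1<\dots<p_D$, and every choice of values at the pivots belongs to exactly one member of $[C_j]$. The values at $p_1,\dots,p_{k-1}$ determine all positions before $p_k$. Consequently, a member of $[C_j]$ is also determined by the set of pivots at which it deviates.

For $X\in[C_j]$, obtain $E_j(X)$ from $C_j$ by adding, for each pivot at which $X$ deviates, the literal on that atom that is false in $X$. Then

$$X\text{ is the }\prec\text{-least element of }[E_j(X)].\tag{3}$$

Indeed, any other element $Y$ first differs from $X$ at a pivot. The two agree at every pivot where $X$ deviates, so it is $Y$ that deviates at this one.

Call $X\in[C_j]$ *short* for $j$ if the pivots at which it deviates lie among $w+1$ consecutive pivots. At most $(N+1)2^{w+1}$ assignments are short for $j$.

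List the clauses $E_j(X)$ for all $j$ and all $X$ that are short for $j$ and have $\chi(X)=j$. Each $X$ contributes at most one clause. Arrange the list in $\prec$-decreasing order of $X$. By (3), $X$ falsifies its own clause and satisfies all earlier ones. So (i) holds for this list.

**Trees.** The tree $T_j$ queries $p_1,p_2,\dots$ in order. If the first deviation among the pivots occurs at $p_k$ with $k+w\le D$, the tree stops after querying $p_{k+w}$. We call such a leaf *early*. On all other branches it queries all $D$ pivots. There are at most $N2^w$ early leaves and at most $2^w$ other leaves. At every leaf, $[L]\ne\emptyset$.

At a leaf that is not early, $[L]$ is a single point. Go through these leaves, for all $j$, and append $L$ to the list whenever its point satisfies all clauses listed so far. This preserves (i) and establishes (ii) for these leaves.

**Early leaves.** An early leaf is specified by $j$, the index $k$, and the values $v_1,\dots,v_w$ at $p_{k+1},\dots,p_{k+w}$. Fix these data. For $0\le i\le w$, let $H_i$ be the set of assignments to $p_1,\dots,p_{k+i}$ that satisfy two conditions:

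- they do not deviate at $p_1,\dots,p_{k-1}$;
- at every pivot where they deviate, they have the same value as the leaf.

Then $|H_0|=2$, since at $p_k$ one may either deviate or not.

Reveal $h$ in order of increasing string length. Distinct members of $H_i$ determine distinct strings $u$ of length $p_{k+i+1}-1$, and the bits $h(u)$ have not been used to define $H_i$. Each member extends to $H_{i+1}$ by the value $h(u)$. If $h(u)\ne v_{i+1}$, it also extends by the value $v_{i+1}$. Therefore, given the past,

$$|H_{i+1}|=|H_i|\,(1+\beta),$$

where $\beta$ is the mean of $|H_i|\ge2$ independent fair bits.

The mean of at least two bits is the average of the means of all pairs among them. The function $(1+\beta)^{-3}$ is convex, so Jensen's inequality bounds its expectation by the expectation for two bits:

$$\mathbb E\,(1+\beta)^{-3}\le\frac14+\frac12\cdot\frac8{27}+\frac14\cdot\frac18<0.43 .$$

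By induction, $\mathbb E\,|H_w|^{-3}\le0.43^w/8$.

Complete each member of $H_w$ without deviating at any later pivot. This gives $|H_w|$ distinct assignments $X$. Each is short for $j$ and satisfies $E_j(X)\subseteq L$. If one of them has colour $j$, its clause is in the list, and (ii) holds for the leaf. Since $\chi$ is independent of $h$, and $e^{-y}\le6/y^3$ for $y>0$, the probability that none has colour $j$ is at most

$$\mathbb E\,e^{-|H_w|/s}\le6s^3\,\mathbb E\,|H_w|^{-3}\le s^3\,0.43^w .$$

There are at most $sN2^w$ choices of $j$, $k$ and $v$. As $0.86^5<1/2$, the probability that some early leaf violates (ii) is at most

$$Ns^4\,0.86^w\le\tfrac12 .$$

So suitable $h$ and $\chi$ exist. ∎

### 6.2 From Sequences to Runs

*Proof of Proposition 4.* We may assume that every member of $\Delta$ occurs in the refutation, so $|\Delta|\le S+1$. If $[C]=\emptyset$, a subclause of $C$ follows from the completion in at most $N$ steps. Let $C_1,\dots,C_s$ be the remaining members of $\Delta$.

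By Lemma 3, it suffices to reach in polynomially many edges a state in which subclauses of all $C_j$ have polynomial-size derivations from $\mathit{Comp}(\Pi)\cup\Gamma$. If the run fails earlier, we are done. Learned backjump clauses follow from the completion and the clauses already supplied, so they exclude no additional models.

(a) Fix any total order on assignments, and let $X_j$ be the least element of $[C_j]$. Visit the distinct points $X_j$ in decreasing order, using Lemma 2. At a point $X$, supply all $C_j$ with $X_j=X$. A clause supplied earlier has a least countermodel greater than $X$, so $X$ satisfies it and the visit is possible. In the end all $C_j$ belong to $\Gamma$.

(b) Take $E_1,\dots,E_r$ from Lemma 5. By (i) and Lemma 2, the run can obtain these clauses in order, one per test.

Consider a leaf clause $L$ of $T_j$ with $\emptyset\ne[L]\subseteq[E_i]$. For each literal $l\in E_i\setminus L$ we have $[L\vee\bar l\,]=\emptyset$. By unit refutation completeness, a subclause of $L\vee\bar l$ has a derivation of at most $N$ steps. It contains $\bar l$, because $[L]\ne\emptyset$. Resolving these clauses with $E_i$ gives a subclause of $L$ in $O(N^2)$ steps. Resolving along $T_j$, with at most one step per inner node, then gives a subclause of $C_j$.

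(c) The supported models of $\Pi(G)$ form an affine subspace. Order the atoms so that the variables of $G$ come first. The pivots of $[\neg d_C\vee C]$ are then the variables of $G$ that do not occur in $C$. So every clause $E_i$ from Lemma 5 has the form $\neg d_C\vee C\vee W$, where $W$ is a clause over those variables. Put

$$U=\{d_C\}\cup\{x: x\in W\}\cup\{x':\neg x\in W\}.$$

The clause (1) for $U$ and $a=d_C$ is $E_i$ with each positive literal $x$ of $W$ replaced by $\neg x'$. It is false in exactly the same supported models as $E_i$. The argument for (b) uses $E_i$ only through the set $[E_i]$, so we may supply this clause instead. ∎

## 7 Related Work

Giunchiglia et al. (2008) compare the search trees of native and SAT-based answer set solvers. Gebser and Schaub (2013) separate tableau calculi for logic programs exponentially. Those comparisons concern tree-like search, whereas our lower bounds allow learning and arbitrary restarts.

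Lifschitz and Razborov (2006) explain why exponentially many loop formulas may be needed. That is a different source of difficulty: the programs of Proposition 1 have linearly many loop formulas, and adding all of them makes the completion easy to refute.

The closest positive results are the simulation of resolution by Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011), and its extension to DPLL($T$) by Robere et al. (2018). In that extension the theory is consulted on partial assignments. Proposition 1 shows that the analogous simulation fails for a solver that consults it only at complete models and keeps one unweakened clause each time. Proposition 4 gives conditions under which the simulation can be recovered.

Elffers et al. (2016) prove trade-offs in which forgetting costs time. Krüger et al. (2022) report experiments in which learned clauses slow down a heuristic solver. We know of no earlier proof that deleting clauses can exponentially shorten the *best* run of a solver with restarts.

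Loops (Lin and Zhao 2004), and even elementary loops (Gebser et al. 2011), suffice to characterize answer sets. Propositions 1(c) and 4(c) show that the other unfounded sets can nevertheless be needed for efficiency.

Several ingredients are borrowed. That redundant clauses can shorten resolution proofs goes back to Cook (1976), and Järvisalo and Oikarinen (2008) show the same for redundant rules. Conjoining a formula with an encoding of its negation, and guarding a hard formula by a literal, are standard devices. Describing solutions by their deviations from a preferred solution resembles the partitioning method of Lawler (1972). Letting the preferred bit depend randomly on the whole prefix is an idea familiar from tree codes (Schulman 1996).

## 8 Conclusions

For a solver that tests last, the stored clauses determine which loop formulas it can still obtain. We showed that keeping one loop clause per test can then cost an exponential factor, even with a trivial completion and unlimited restarts. On the same programs, forgetting clauses, choosing batches of clauses, or using unfounded sets that are not loops each restores polynomial length.

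These results concern the abstract algorithms, without preprocessing. The simulations assert that short runs exist, and do not provide heuristics for finding them. The polynomial in Proposition 4(b) has a large degree, which we have not tried to reduce.

Two questions remain open. We do not know whether Proposition 4(b) holds without the assumption that the supported models form an affine space. We also do not know whether, for unit refutation complete completions, loop runs with batch size 1 and unrestricted forgetting always simulate SMODELS$_{cc}$ polynomially.
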